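# The Limits of Gaussian Solvers for Image Restoration with Mixed Poisson-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods for mixed Poisson-Gaussian noise reduce restoration to calls to a solver designed for Gaussian noise. We study such reductions in an oracle model, as the number of pixels tends to infinity. The solver knows the image prior, works in arbitrary fixed intensity coordinates, and handles every Gaussian linear inverse problem. It returns modes, samples, or expectations with an exponentially small random error.

For identifying a random image with finitely many gray levels from a list, we find a threshold on the list size that depends on only two posterior moments. Below it, one weighted least-squares call suffices. Above it, if the list may use two extra gray levels, exponentially many adaptive calls can be necessary. Consequently, at every read-noise level $\sigma>0$, there are priors for which the exact likelihood recovers the image and every subexponential reduction fails. For sufficiently small $\sigma$, and in every coordinate system, there are priors on very dark images for which the failure persists when the reduction receives $\exp(1/(250\sigma^2))$ times more light. These priors are random lists and are not log-concave.

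*Mathematics subject classification:* 68U10, 94A08, 68Q17.

*Key words:* Image restoration, Mixed Poisson-Gaussian noise, Plug-and-play methods, Query complexity.

## 1. Introduction

A camera counts photons and then adds electronic read noise, so its output follows a mixed Poisson-Gaussian law. Chen et al. [4] sort the restoration methods for this noise into two categories. Methods of the first category convert the problem to a single type of noise and apply an existing solver. Examples are the generalized Anscombe transform [13] and reweighted least squares [19]. Methods of the second category keep a data term derived from the mixed noise, such as the exact likelihood [5] or the infimal convolution model [2, 10]. According to [4], the main weakness of the first category is its inaccurate data term.

The two categories overlap, because splitting algorithms also pass the prior to Gaussian subproblems. For instance, the $u$-step of the bilinear constraint ADMM [23], on which [4] builds, is a Gaussian denoising problem. Plug-and-play methods replace such steps by general denoisers [3, 18, 20]. For a convex regularizer, iteration removes the inaccuracy of each single step. This raises two questions. Can a perfect Gaussian solver, called repeatedly, match the exact likelihood for every prior? If it cannot, does a bounded amount of extra light make up the difference?

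We answer both questions negatively in the oracle model of Section 2. The solver may use any fixed intensity transform, and any forward operator and noise covariance at each call. The calling algorithm has unlimited computing power. All results are asymptotic in the number of pixels.

- **A threshold.** Theorem 3.1 determines how many candidate images such a solver can distinguish, up to the use of two extra gray levels. Above the threshold, neither adaptivity nor coupling between pixels helps.
- **A gap at every noise level.** By Theorem 4.1, for every $\sigma>0$, every transform and every intensity range, some priors permit exact recovery but defeat all reductions with subexponentially many calls.
- **An unbounded cost in light.** By Theorem 4.2, for sufficiently small $\sigma$ and every transform, such priors exist even if the reduction receives $\exp(1/(250\sigma^2))$ times more light. Their intensities are below $2\exp(-1/(4\sigma^2))$ photons per pixel.

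The closest lower bounds show that an isotropic Gaussian *denoiser* cannot efficiently solve general Gaussian linear inverse problems, under complexity assumptions [1, 9, 15]. Our oracle solves all of those problems in one call, and our bounds are unconditional. Xun and Price [22] use random codebooks to prove polynomial query bounds for diffusion sampling. We also hide the image in a random codebook.

The form of our threshold, a mutual information minimized under moment constraints, is familiar from mismatched decoding [11, 14]. That theory treats a fixed additive decoding metric. We must treat exponentially many adaptive metrics that couple all pixels.

The main new tool is Lemma 3.3, which compares the probabilities of an arbitrary ellipsoid under two product measures. Unlike the invariance principle of [16], it needs no small-influence assumption and applies to exponentially small probabilities. Its proof mixes several copies of an image linearly, in the spirit of the doubling trick [8]. It also uses reverse hypercontractivity [17], which was applied to coding converses in [12].

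Section 2 describes the noise and the oracle. Section 3 establishes the threshold, and Section 4 applies it to mixed noise. Section 5 concludes.

## 2. Review of the Noise Model and Gaussian Solvers

### 2.1. The noise model

Let $u\in(0,\infty)^n$ be an image, measured in photons per pixel at unit exposure. At exposure $K\ge1$ we observe

$$
f=v+w,\qquad v_i\sim\mathrm{Poisson}(Ku_i),\qquad w_i\sim N(0,\sigma^2),
$$

with all noise variables independent. We include no blur, since the lower bounds hold already for denoising. For a single pixel we write $X$ for the intensity, $V$ for the count, and $F$ or $F_K$ for the observation.

Mutual information, entropy and relative entropy are denoted by $I$, $H$ and $KL$. The unit mass at $a$ is $\delta_a$. We use the following standard facts, in which $Y$ takes values in a fixed finite set and has conditional law $Q_F$ given $F$.

- $I(Y;F)\le \mathbb E\,KL(Q_F\|\nu)$ for every law $\nu$, with equality when $\nu$ is the law of $Y$.
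- $I(Y;F)$ is continuous in the joint law of $(Y,F)$ with respect to total variation.
- $KL(P\|Q)\ge\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2$ for every event $E$.

### 2.2. Gaussian solvers

Fix a continuous, strictly increasing *transform* $\psi:(0,\infty)\to\mathbb R$, applied entrywise. It may depend on $\sigma$ and $K$. Examples are the identity, the logarithm and the Anscombe transform.

Let $\mu$ be a finitely supported prior. For a concave polynomial $q$ on $\mathbb R^n$ of degree at most two, put

$$
\mu_q(u)\propto\mu(u)\exp\big(q(\psi(u))\big).
$$

The choices $q(t)=-\frac12\|Bt-y\|^2$ give the posteriors of all Gaussian linear inverse problems for $\psi(u)$.

**Definition 2.1.** Let $\theta>0$. A *$\theta$-reduction* is a randomized algorithm that sees $f$, makes at most $e^{\theta n}$ adaptive calls, and outputs an image. Each call specifies $q$ and requests one of the following:

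(a) a uniformly chosen maximizer of $\mu_q$;

(b) a sample from $\mu_q$;

(c) the expectation under $\mu_q$ of a specified $[0,1]$-valued function, with an independent error uniform on $[-e^{-\theta n},e^{-\theta n}]$.

The algorithm knows $\sigma$, $K$, $\psi$ and the law of the random prior $\mu$. It learns about the realization of $\mu$ only through $f$ and its calls.

Type (a) globally minimizes the regularizer $-\log\mu$ plus a quadratic data term, which is the subproblem of a splitting method. Type (b) is what an ideal diffusion sampler provides. Type (c) includes posterior-mean denoisers, at the cost of one call per pixel.

**Definition 2.2.** A sequence of random priors $\mu_n$ is *$K$-hard* if there is $\theta>0$ such that, for $u\sim\mu_n$ and $n\to\infty$:

(i) at exposure $1$, the MAP estimator for the exact likelihood equals $u$ with probability tending to one;

(ii) at exposure $K$, every $\theta$-reduction outputs $u$ with probability tending to zero, and its mean squared error per pixel is bounded away from zero.

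The probabilities include the choice of $\mu_n$. In particular, for each reduction there are deterministic priors on which it fails to recover $u$ while the exact likelihood succeeds.

## 3. Main Threshold and Its Analysis

### 3.1. A two-moment principle for ellipsoids

Let $\mathcal E_n$ consist of the sets $\{t\in\mathbb R^n:q(t)\ge0\}$, where $q$ is a concave polynomial of degree at most two. Fixing some coordinates of such a set gives a set of the same kind.

We use the following case of reverse hypercontractivity, whose proof is in [17].

**Lemma 3.1.** *Let $A$ be a law on a finite set, $z\sim A^{\otimes n}$, and $0<\beta<1$. Obtain $x$ by replacing each coordinate of $z$, independently with probability $\beta$, by a fresh sample of $A$. Then, for every set $S$ of positive probability,*

$$
\mathbb E\log\mathbb P(x\in S\mid z)\ge\beta^{-1}\log A^{\otimes n}(S).
$$

A *move* is an integer translate of one of the following ordered pairs $(A,B)$:

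$$
\left(\tfrac14\delta_0+\tfrac34\delta_2,\ \tfrac34\delta_1+\tfrac14\delta_3\right),\qquad
\left(\tfrac34\delta_1+\tfrac14\delta_3,\ \tfrac14\delta_0+\tfrac34\delta_2\right),\qquad
\left(\tfrac12\delta_0+\tfrac12\delta_2,\ \delta_1\right).
$$

For the first two pairs, $B-A$ is a multiple of a third difference. The last pair preserves the mean and lowers the second moment by one.

**Lemma 3.2.** *For each of these three pairs and each $0<\beta<1$, there is a law $B'$ on $\{-1,\dots,4\}$ such that $B'\ge(1-\beta)^4B$ and*

$$
B'^{\otimes n}(S)\ge\tfrac14\,A^{\otimes n}(S)^{4/\beta}\qquad\text{for all } n \text{ and } S\in\mathcal E_n.
$$

*Proof.* Consider the first pair, and assume $A^{\otimes n}(S)>0$. At each pixel, independently, arrange $(0,2,2,2)$ in uniformly random order. This produces four vectors $z^1,\dots,z^4$, each with law $A^{\otimes n}$. Resample them as in Lemma 3.1, independently of one another, to obtain $x^1,\dots,x^4$. Jensen's inequality and Lemma 3.1 give

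$$
\mathbb P(x^1,\dots,x^4\in S)=\mathbb E\prod_{j=1}^4\mathbb P(x^j\in S\mid z^j)\ge A^{\otimes n}(S)^{4/\beta}.
$$

Define

$$
y^j=\tfrac12(x^1+x^2+x^3+x^4)-x^j .
$$

Then $\sum_j y^j=\sum_j x^j$ and $\sum_j y^j(y^j)^\top=\sum_j x^j(x^j)^\top$. Hence $\sum_jq(y^j)=\sum_jq(x^j)$ for every quadratic $q$. If all $x^j$ belong to $S$, at least one $y^j$ therefore belongs to $S$.

By symmetry, the $y^j$ have a common product law $B'^{\otimes n}$, so the union bound gives the inequality. Their entries lie in $\{-1,\dots,3\}$. At a pixel where nothing was resampled, the four entries are a random ordering of $(3,1,1,1)$. Thus $B'\ge(1-\beta)^4B$.

The second pair follows by the reflection $t\mapsto3-t$. For the third pair, use two vectors built from random orderings of $(0,2)$, and put $y=(x^1+x^2)/2$. Convexity of $S$ gives the conclusion in the same way. $\square$

Fix $D\ge3$ and $c>0$. A pair $(P,Q)$ of laws on $\{0,\dots,D\}$ is *admissible* if $P=Q$, or if all of the following hold:

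- both laws give mass at least $c$ to every point;
- their means are equal;
- the second moment of $Q$ is at most that of $P$.

**Lemma 3.3.** *For $0<\beta<1$, there are a constant $C=C(D,c,\beta)$ and a measurable assignment $(P,Q)\mapsto Q'$ with the following properties. Each $Q'$ is a law on $\{-1,\dots,D+1\}$ with $Q'\ge(1-\beta)Q$. For all $n$, all admissible pairs $(P_i,Q_i)$ and all $S\in\mathcal E_n$,*

$$
\Big(\bigotimes_iQ_i'\Big)(S)\ge\frac1C\Big[\Big(\bigotimes_iP_i\Big)(S)\Big]^C. \tag{3.1}
$$

*Proof.* Subtract from $Q-P$ the nonnegative multiple of the third move that accounts for the change in second moment. The remainder annihilates $1,t,t^2$, so it is a unique linear combination of third differences. Consequently,

$$
Q-P=\sum_l a_l(B_l-A_l),\qquad 0\le a_l\le C_D.
$$

Here $(A_l,B_l)$ runs through a fixed finite list of moves supported in $\{0,\dots,D\}$. The $a_l$ depend continuously on $(P,Q)$ and vanish when $P=Q$.

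Run through this list $T$ times, adding $(a_l/T)(B_l-A_l)$ at each step. This gives a sequence $P^0=P,\dots,P^M=Q$. Suppose $P\ne Q$. After each full cycle, $P^m$ is a convex combination of $P$ and $Q$. Within a cycle it changes by $O_D(1/T)$. We can therefore fix $T=T(D,c)$ so that all masses of all $P^m$ are at least $c/2$ and all weights $a_l/T$ are at most $c/2$. A step with move $(A,B)$ and weight $b$ then satisfies $bA\le P^m$. This is trivially true when $P=Q$.

Choose $\beta'\in(0,1)$ so that $\gamma=(1-\beta')^4$ satisfies $\gamma^M\ge1-\beta$. We construct laws $R^m\ge\gamma^mP^m$, starting from $R^0=P$. For a step with move $(A,B)$ and weight $b$, put

$$
R^{m+1}=R^m-\gamma^mbA+\gamma^mbB',
$$

where $B'$ comes from Lemma 3.2 with parameter $\beta'$. Then

$$
R^{m+1}\ge\gamma^m(P^m-bA)+\gamma^{m+1}bB\ge\gamma^{m+1}P^{m+1}.
$$

Perform each step at all pixels simultaneously. The move is the same at every pixel, although its weight may vary. View $R_i^m$ as a mixture of $A$ and a remainder. Condition on the set of pixels drawn from the remainders, and on their values. Lemma 3.2 applies to the resulting section of $S$. Averaging with Jensen's inequality yields

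$$
\Big(\bigotimes_iR_i^{m+1}\Big)(S)\ge\frac14\Big[\Big(\bigotimes_iR_i^m\Big)(S)\Big]^{4/\beta'}.
$$

Composing these $M$ inequalities proves (3.1) with $Q'=R^M$. $\square$

### 3.2. The threshold

A *grid* is a set $G\subset(0,\infty)$ of at least four gray levels such that $\psi(G)$ is an arithmetic progression that extends by one term at each end within the range of $\psi$. The extended set of levels is $G^+$. Any finite set of levels whose $\psi$-differences are commensurable is contained in a grid. By refining the step, we can keep $G^+$ inside any open interval containing that set.

Let $X$ have law $\pi$ on $G$, and let $P_f$ be its posterior at exposure $K$. A $G$-valued variable $Y$ *mimics* $X$ if

$$
\mathbb E[\psi(Y)\mid F]=\mathbb E[\psi(X)\mid F],\qquad
\mathbb E[\psi(Y)^2\mid F]\le\mathbb E[\psi(X)^2\mid F]. \tag{3.2}
$$

Define

$$
J_K(\pi)=\inf\{I(Y;F):Y\text{ mimics }X\}.
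$$

Taking $Y=X$ shows that $J_K(\pi)\le I(X;F)$. Increasing affine changes of $\psi$ affect neither (3.2) nor the oracle.

In a *list experiment of rate $R$*, we draw $u\sim\pi^{\otimes n}$ and observe $f$ at exposure $K$. The prior $\mu$ is uniform on a list consisting of $u$ and at most $e^{nR}$ competitors. The competitors are independent of $(u,f)$, and repeated entries count with multiplicity.

**Theorem 3.1.** *Suppose that $\pi$ has full support on the grid $G$.*

*(i) Let $R<J_K(\pi)$, and let the competitors lie in $G^n$. Then one call of type (a) or (b), with a pixelwise weighted least-squares term, recovers $u$ with probability tending to one.*

*(ii) Let $J_K(\pi)<R_0<R<H(\pi)$. There are a law $\nu$ on $G^+$ and $\theta>0$ with the following property. If the competitors lie in $(G^+)^n$ and include $\lceil e^{nR_0}\rceil$ independent samples of $\nu^{\otimes n}$, then every $\theta$-reduction satisfies*

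$$
\mathbb P(\hat u=u)\to0,\qquad
\liminf_{n\to\infty}\frac1n\mathbb E\|\hat u-u\|^2\ge\mathbb E\,\mathrm{Var}(X\mid F)>0.
$$

The error bound in (ii) is the error of estimating each pixel separately. Thus the reduction asymptotically gains nothing from the solver.

*Proof.* We identify each gray level with its $\psi$-value when evaluating quadratics and sets in $\mathcal E_n$.

(i) We use the minimax theorem [7]: $\sup\min=\min\sup$ for a function that is concave in its first variable on a convex set, and convex and continuous in its second variable on a compact convex set.

Let $f\mapsto q_f$ be a measurable family of concave quadratics in one variable, with bounded coefficients. For a law $\nu$ on $G$, put

$$
\Phi(q,\nu)=\mathbb E\,q_F(X)+1-\sum_{a\in G}\nu(a)\,\mathbb E\,e^{q_F(a)}.
$$

For fixed $f$ and $\nu$, optimize over the constant term of the quadratic. Then use $\log\mathbb E_\nu e^q=\max_Q\{\mathbb E_Qq-KL(Q\|\nu)\}$ and the minimax theorem. This gives

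$$
\sup_q\{\mathbb E_{P_f}q+1-\mathbb E_\nu e^q\}=\min_QKL(Q\|\nu),
$$

where $Q$ has the same mean as $P_f$ and no larger second moment. When this minimum is finite, its minimizer is unique and measurable in $f$.

Take a countable dense family of concave quadratics starting with zero, and select for each $f$ the best of its first $m$ members. Monotone convergence and the first fact of Section 2.1 show that $\sup_q\Phi(q,\nu)\ge J_K(\pi)$ for every $\nu$.

Choose $R<R'<J_K(\pi)$. By the minimax theorem, some family $q$ has $\min_\nu\Phi(q,\nu)>R'$. Subtract the constant $\log\max_a\mathbb Ee^{q_F(a)}$ from $q$. Since $\log z\le z-1$, we obtain

$$
\mathbb E\,q_F(X)>R',\qquad \mathbb E\,e^{q_F(a)}\le1\quad(a\in G).
$$

Subtracting a small multiple of $t^2$ preserves these inequalities and makes every $q_f$ strictly concave. Up to a constant, $q(x)=\sum_iq_{f_i}(x_i)$ is then the negative of a weighted least-squares term.

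Call the solver with this $q$. The law of large numbers gives $q(u)\ge nR'$ with probability tending to one. By independence, the sum of $e^{q(x)}$ over all competitors has expectation at most $e^{nR}$. Markov's inequality now shows that $\mu_q(u)\to1$ in probability.

(ii) The argument has three steps.

**Step 1. An ellipsoid that may contain $u$ has large $\nu^{\otimes n}$-measure.**

Choose $Y$ that mimics $X$ with $I(Y;F)<R_0$, and let $Q_f$ be its conditional law. Replace $Q_f$ by $(1-\lambda)Q_f+\lambda P_f$ for a small $\lambda>0$. Next, set $Q_f=P_f$ wherever $\min_aP_f(a)<c$. Every $P_f$ is positive, so this last set has probability tending to zero with $c$. For small $\lambda$ and $c$, the information remains below $R_0$, and all pairs $(P_f,Q_f)$ are admissible with constant $\lambda c$.

Apply Lemma 3.3 with small $\beta$. Let $Y'$ have conditional law $Q_f'$, and let $\nu$ be its marginal law. By continuity,

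$$
I(Y';F)=R_0-4\gamma\qquad\text{for some }\gamma>0.
$$

For vectors $f$, write $P_f$ and $Q'_f$ for the corresponding product laws. Put

$$
L(x)=\sum_i\log\frac{Q'_{f_i}(x_i)}{\nu(x_i)}.
$$

When $x\sim Q_f'$ and $f$ is random, the summands are independent, identically distributed and bounded above, with mean $R_0-4\gamma$. Chernoff's and Markov's inequalities give $a>0$ such that, with probability tending to one over $f$,

$$
Q'_f\big(L>n(R_0-3\gamma)\big)\le e^{-an}.
$$

Choose $b>0$ with $Cb<\min(a,\gamma)$. For such $f$ and large $n$, every $S\in\mathcal E_n$ with $P_f(S)\ge e^{-bn}$ satisfies, by (3.1),

$$
\nu^{\otimes n}(S)\ge e^{-n(R_0-3\gamma)}\big(C^{-1}e^{-Cbn}-e^{-an}\big)\ge e^{-n(R_0-2\gamma)}. \tag{3.3}
$$

**Step 2. Such an ellipsoid contains many competitors.**

Let $k=\lceil e^{\gamma n}\rceil$. A fixed set satisfying (3.3) contains on average at least $e^{2\gamma n}$ of the samples of $\nu^{\otimes n}$. It contains fewer than $k$ of them with probability at most $\exp(-e^{2\gamma n}/8)$.

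Quadratics form a space of dimension at most $(n+1)^2$, which bounds the VC dimension of $\mathcal E_n$. By Sauer's lemma [21], $\mathcal E_n$ has at most $e^{O(n^3)}$ distinct intersections with $(G^+)^n$. A union bound shows that, with probability tending to one, every set in $\mathcal E_n$ satisfying (3.3) contains at least $k$ competitors.

For a query $q$, let $S_q\subset(G^+)^n$ be the set on which $q$ strictly exceeds its $k$-th largest value over the competitors. This is the intersection of $(G^+)^n$ with a member of $\mathcal E_n$, and it contains fewer than $k$ competitors. Hence, with probability tending to one,

$$
P_f(S_q)<e^{-bn}\qquad\text{simultaneously for all }q. \tag{3.4}
$$

This event depends only on $f$ and the competitors.

**Step 3. Removing $u$ from the list is undetectable.**

Choose $R<R'<H(\pi)$. With probability tending to one, $\pi^{\otimes n}(u)\le e^{-nR'}$. The probability that $u$ equals a competitor is therefore at most $o(1)+e^{n(R-R')}$. We exclude this event.

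Let $\mu'$ be uniform on the competitors alone. If $u\notin S_q$, then at least $k$ competitors have a $q$-value at least $q(u)$. We compare the answers for $\mu$ and $\mu'$ in total variation.

- For type (b), the distance is $\mu_q(u)\le1/(k+1)$.
- For type (c), the expectations differ by at most $1/(k+1)$, so the distance is at most $e^{\theta n}/k$.
- For type (a), the answers have the same law unless $u$ is a maximizer. If it is, those $k$ competitors are distinct and are also maximizers. The distance is then at most $1/(k+1)$.

Run the reduction on $f$ with the solver for $\mu'$. This entire run is conditionally independent of $u$ given $f$. On the event (3.4), each of its queries therefore has $u\in S_q$ with conditional probability at most $e^{-bn}$.

Couple this run, call by call, with the run for $\mu$. They differ with probability at most

$$
o(1)+e^{\theta n}\big(e^{-bn}+e^{\theta n}/k\big),
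$$

which tends to zero for $\theta<\min(b,\gamma/2)$.

An output that is conditionally independent of $u$ given $f$ equals $u$ with probability at most $(\mathbb E\max_aP_F(a))^n\to0$. Its mean squared error per pixel is at least $\mathbb E\,\mathrm{Var}(X\mid F)$. Clipping the output to the convex hull of $G$ does not increase the error and makes the loss per pixel bounded. Both conclusions thus transfer through the coupling. $\square$

**Corollary 3.1.** *Let $X$ have any law $\pi$ on a grid $G$. If $J_K(\pi)<I(X;F_1)$, then there are $K$-hard priors on $(G^+)^n$.*

*Proof.* Take $Y$ that mimics $X$ with $I(Y;F_K)<I(X;F_1)$. With a small probability, replace $X$ by a uniform sample of $G$, generate the observation from that sample, and put $Y=X$. This preserves (3.2) and, by continuity, the strict inequality. We may therefore assume that $\pi$ has full support.

Choose $J_K(\pi)<R_0<R_1<R<I(X;F_1)\le H(\pi)$, and take $\nu$ from Theorem 3.1(ii). Let $\mu_n$ be uniform on $\lceil e^{nR_1}\rceil$ samples of $\pi^{\otimes n}$ and $\lceil e^{nR_0}\rceil$ samples of $\nu^{\otimes n}$, all independent.

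An image drawn from $\mu_n$ comes from the first group with probability tending to one. Since $R_1<I(X;F_1)$, Shannon's random coding theorem [6] gives a decoder for that group with vanishing error at exposure $1$. The MAP estimator does at least as well.

Conditionally on the image coming from the first group, we have a list experiment of rate $R$ for large $n$. Theorem 3.1(ii) completes the proof. $\square$

## 4. Consequences for Mixed Poisson-Gaussian Noise

Throughout this section, $s=\sigma^{-2}$.

### 4.1. A gap at every noise level

**Theorem 4.1.** *For every $\sigma>0$, every transform $\psi$ and every nonempty open interval $\Omega\subset(0,\infty)$, there is $K_0>1$ such that $K$-hard priors on $\Omega^n$ exist for all $K\in[1,K_0]$.*

*Proof.* Up to a term independent of the intensity $x$, the log-likelihood at exposure $1$ is

$$
\ell_f(x)=-x+\log E(e^{sf}x),\qquad E(z)=\sum_{k\ge0}e^{-sk^2/2}\frac{z^k}{k!}.
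$$

We first show that some $\ell_f$ is not a quadratic polynomial in $\psi$ on $\Omega$. Otherwise, all functions $\log E(\lambda x)$ with $\lambda>0$ would lie in the span of $1,x,\psi,\psi^2$. There would be a nontrivial relation

$$
\sum_{j=1}^5c_j\log E(\lambda_jx)=0
$$

with distinct positive $\lambda_j$. By analyticity, it would also hold near $x=0$. Since $\sum_jc_j\lambda_j^m\ne0$ for all large $m$, comparison of Taylor coefficients would make $\log E$ a polynomial. This is impossible, because $\log E(z)\to\infty$ and $\log E(z)/z\to0$ as $z\to+\infty$.

A continuous function whose third differences all vanish is quadratic. Hence there are levels $a_0,\dots,a_3\in\Omega$, equally spaced in $\psi$, for which

$$
\Delta(f)=\ell_f(a_3)-3\ell_f(a_2)+3\ell_f(a_1)-\ell_f(a_0)
$$

has a fixed nonzero sign on some compact interval of positive length. Let $g=-\mathrm{sign}\,\Delta$ on that interval and $g=0$ elsewhere. Let $\pi$ be uniform on the four levels, and put

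$$
Q_f=P_f+\lambda g(f)\,(\delta_{a_3}-3\delta_{a_2}+3\delta_{a_1}-\delta_{a_0}).
$$

For small $\lambda$, this defines a variable $Y$ that mimics $X$. At exposure $1$ and $\lambda=0$, the quantity $\mathbb E\,KL(Q_F\|\pi)$ equals $I(X;F_1)$ and has derivative $\mathbb E[g(F)\Delta(F)]<0$. Thus $I(Y;F_1)<I(X;F_1)$ for a small $\lambda>0$.

The same perturbation is valid at exposures near $1$, and its joint law with $F_K$ is continuous in $K$. Hence $J_K(\pi)<I(X;F_1)$ for $K$ near $1$, and Corollary 3.1 applies. $\square$

### 4.2. An unbounded cost in light

The idea behind the next result is the following. In the dark, the likelihood of a reading is approximately proportional to $1+Lx$, where $L$ depends on the reading. For strong readings, its logarithm is nearly affine in $\log x$. For weak readings, it is nearly linear in $x$. Read noise produces both kinds, and the proof shows that no transform serves both.

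**Theorem 4.2.** *There is an absolute constant $\sigma_0>0$ with the following property. For every $0<\sigma\le\sigma_0$, every transform $\psi$, and every exposure*

$$
1\le K\le\exp\Big(\frac1{250\sigma^2}\Big),
$$

*there are $K$-hard priors with all intensities in $\big(0,\,2e^{-1/(4\sigma^2)}\big)$.*

*Proof.* We take $s$ large. All implied constants, and the required size of $s$, are independent of $\psi$ and $K$. Put

$$
\alpha=e^{-3s/4},\qquad\omega=e^{-s/4},
$$

and normalize $\psi$ so that $\psi(\alpha)=0$ and $\psi(2\alpha)=1$.

In each of the two cases below, we construct a law $\pi$ on finitely many levels in $[\alpha,\omega]$. These levels have rational $\psi$-values, so they lie in a grid with $G^+\subset(0,2\omega)$. Each has mass at least $2e^{-s}$, and $\mathbb EX\le3\alpha$. By Corollary 3.1, it suffices to prove $J_K(\pi)<I(X;F_1)$.

Let $P_0(x)\propto\pi(x)e^{-Kx}$ be the posterior given $V=0$ at exposure $K$. Since $K\omega\to0$, we have $\frac12\le e^{-Kx}\le1$ on all levels. Hence $\pi/2\le P_0\le2\pi$, and every law $Q$ on these levels satisfies

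$$
KL(Q\|P_0)\le s. \tag{4.1}
$$

We will also choose a discrete variable $Z$ such that $X\to Z\to F_K$ is a Markov chain. For each posterior $P_z$ of $X$ given $Z=z$, we choose a law $Q_z$ with the same first two moments of $\psi$. Draw $Y$ from $Q_Z$, independently of everything else given $Z$. Then $Y$ mimics $X$, and data processing gives

$$
J_K(\pi)\le I(Y;Z)\le\mathbb E\,KL(Q_Z\|P_0). \tag{4.2}
$$

Write $\overline\Phi$ for the standard normal tail.

**Case 1: $\psi(\omega)>e^{s/28}$.** Here rare brighter pixels will conceal the difference between two dark levels.

Let $B=\lfloor e^{s/28}/3\rfloor$, $r=40/B$ and $y_j=\psi^{-1}(jB)$ for $j=1,2,3$. Then $2\alpha<y_j<\omega$. Put $\pi(y_j)=r\alpha/y_j$, and divide the remaining mass equally between $\alpha$ and $2\alpha$. These two masses are at least $1/3$.

To bound $I(X;F_1)$ from below, let $g(x)=\mathbb P(F_1>5/4\mid X=x)$. Differentiating the Poisson weights and keeping the term $V=0$, we obtain on $[\alpha,2\alpha]$

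$$
g'(x)\ge e^{-x}\big[\overline\Phi(\sqrt s/4)-\overline\Phi(5\sqrt s/4)\big]\gtrsim s^{-1/2}e^{-s/32}.
$$

Also,

$$
g(2\alpha)\le\overline\Phi(5\sqrt s/4)+2\alpha\overline\Phi(\sqrt s/4)+2\alpha^2\lesssim\alpha e^{-s/32}.
$$

Apply the third fact of Section 2.1 to the two dark levels, comparing each conditional law with the marginal law of $F_1$. This gives

$$
I(X;F_1)\ge\frac16\Big(\sqrt{g(2\alpha)}-\sqrt{g(\alpha)}\Big)^2\gtrsim\frac{\alpha e^{-s/32}}{s}. \tag{4.3}
$$

For the upper bound on $J_K$, take $Z=V$ and $Q_z=P_z$ for $z\ne1$. Since $P_1(x)\propto\pi(x)xe^{-Kx}$, we have

$$
r/6\le P_1(y_j)\le2r .
$$

Let $l_1,l_2,l_3$ be the quadratic Lagrange basis for the nodes $B,2B,3B$. Then $|l_j(1)-l_j(0)|\le4/B\le r/6$. Define

$$
Q_1=P_1+\lambda\Big[\delta_{2\alpha}-\delta_\alpha-\sum_j\big(l_j(1)-l_j(0)\big)\delta_{y_j}\Big].
$$

The bracket annihilates all quadratics in $\psi$. Choose $\lambda\in[-1,1]$ so that the masses of $Q_1$ at $\alpha$ and $2\alpha$ have the same ratio as those of $P_0$. The preceding bounds show that $Q_1$ is a probability law.

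The three levels $y_j$ have total mass at most $6r$ under $Q_1$ and at most $3r$ under $P_0$. Therefore

$$
KL(Q_1\|P_0)\le-\log(1-3r)+6rs\lesssim rs .
$$

Moreover, $\mathbb P(V=1)\le3K\alpha$. Since $K\alpha\le r$ and $K\omega\le1$,

$$
\mathbb P(V\ge2)\le\tfrac12K^2\,\mathbb EX^2\le\tfrac12K^2(4\alpha^2+3r\alpha\omega)\lesssim Kr\alpha .
$$

Equations (4.1) and (4.2) now give

$$
J_K(\pi)\lesssim sK\alpha e^{-s/28}.
$$

As $\frac1{28}-\frac1{250}>\frac1{32}$, this is smaller than (4.3) for large $s$.

**Case 2: $\psi(\omega)\le e^{s/28}$.** Here variation among the dark levels will conceal a rare brighter level.

Let $d_j=\psi^{-1}(j/2)$ for $j=0,1,2$, so that $d_j\in[\alpha,2\alpha]$. Choose $y\in[\omega/2,\omega]$ with $\psi(y)$ rational. Put $\pi(y)=\alpha/y$, and divide the remaining mass equally among the $d_j$. Then $P_0(d_j)\ge1/8$ and $\mathbb EX^2\le2\alpha\omega$.

At exposure $1$,

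$$
\mathbb P(F_1>1\mid X=y)\ge y/4,\qquad
\mathbb P(F_1>1)\le e^{-s/2}+3\alpha\le y/16.
$$

Consequently,

$$
I(X;F_1)\ge\frac\alpha y\Big(\frac{\sqrt y}2-\frac{\sqrt y}4\Big)^2=\frac\alpha{16}. \tag{4.4}
$$

Let $\varphi_k$ be the density of $N(k,\sigma^2)$, and define

$$
\Lambda=e^{13s/22},\qquad m=\min(\varphi_1,\Lambda\varphi_0),\qquad\varepsilon=1-\int m .
$$

Since $\varphi_1(f)>\Lambda\varphi_0(f)$ exactly when $f>12/11$, we have

$$
\varepsilon\le\overline\Phi(\sqrt s/11)\le e^{-s/242}.
$$

Generate the reading given $V=0$ or $V=1$ from the respective mixture decompositions

$$
\varphi_0=m/\Lambda+(\varphi_0-m/\Lambda),\qquad \varphi_1=m+(\varphi_1-m).
$$

Put $Z=*$ when $V\le1$ and the component proportional to $m$ is used. Otherwise put $Z=V$. Given $Z$, the reading is independent of $X$. The posterior at $Z=0$ is $P_0$, while

$$
P_*(x)=P_0(x)\frac{1+K\Lambda x}{1+K\Lambda\,\mathbb E_{P_0}X}.
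$$

Let $\zeta=K\Lambda\alpha=Ke^{-7s/44}$. At every level,

$$
|P_*(x)-P_0(x)|\le2K\Lambda\,\mathbb E_{P_0}X\lesssim\zeta .
$$

Let $l_0,l_1,l_2$ now be the quadratic Lagrange basis for the nodes $0,\frac12,1$. Since $1<\psi(y)\le e^{s/28}$, we have $|l_j(\psi(y))|\le4e^{s/14}$. Put $Q_z=P_z$ for $z\ne*$, and

$$
Q_*=P_*-\big(P_*(y)-P_0(y)\big)\Big[\delta_y-\sum_jl_j(\psi(y))\,\delta_{d_j}\Big].
$$

Again, the bracket annihilates all quadratics in $\psi$. Furthermore,

$$
Q_*(y)=P_0(y),\qquad |Q_*(d_j)-P_0(d_j)|\lesssim\zeta e^{s/14}\to0 .
$$

Thus $Q_*$ is a probability law. Bounding relative entropy by the $\chi^2$-divergence gives

$$
KL(Q_*\|P_0)\lesssim\zeta^2e^{s/7}.
$$

Finally,

$$
\mathbb P(Z=*)\le\Lambda^{-1}+3K\alpha\lesssim\Lambda^{-1},\qquad
\mathbb P(Z\notin\{0,*\})\le3\varepsilon K\alpha+K^2\alpha\omega .
$$

Substituting into (4.2) and using (4.1), we obtain

$$
J_K(\pi)\lesssim\alpha\Big(K^2e^{-5s/308}+sKe^{-s/242}+sK^2e^{-s/4}\Big).
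$$

All three terms in parentheses tend to zero uniformly for $K\le e^{s/250}$. Comparison with (4.4) completes the proof. $\square$

**Remark 4.1.** The constant $1/250$ is not optimized, and $\sigma_0$ is small. Theorem 4.2 shows that no uniform exposure factor exists. It gives no numerical estimate for a particular camera.

## 5. Conclusions

We determined the threshold at which Gaussian solvers can identify an image from a list, up to two extra gray levels. Only two posterior moments enter it, even when the solver handles arbitrary operators and covariances. For mixed Poisson-Gaussian noise, there are priors for which this threshold falls short of the exact likelihood at every positive read-noise level. For small read noise and very dark images, the worst-case cost in light is exponential in $1/\sigma^2$ under every fixed intensity transform. Thus the inaccuracy noted in [4] cannot in general be repaired by a better transform, better weights or subexponentially many iterations.

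The hard priors are random lists, so these results do not conflict with convergence theorems for convex regularizers such as total variation. They also do not cover solvers that return expectations to infinite precision. We have not determined the optimal growth of the exposure factor, or which structured nonconvex priors avoid the obstruction.
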